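\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,urlcolor=blue,citecolor=red]{hyperref}

\renewcommand{\phi}{\varphi}
\DeclareMathOperator{\Tr}{Tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title[Density of generalized unistochastic matrices]
{A short proof of the density of\\ generalized unistochastic matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Nechita, Ouyang and Szczepanek proved that generalized unistochastic matrices
are dense in the Birkhoff polytope. We give a direct proof, which consists in
writing ones into an empty matrix. It uses neither the Birkhoff--von Neumann
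theorem nor any convexity property. For every block size $s$, it approximates
each entry of a $d\times d$ bistochastic matrix to within $(d-1)/s$. As an
independent complement, we determine which bistochastic matrices are attained
exactly for some block size.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

The \emph{Birkhoff polytope} $\mathsf B_d$ consists of the $d\times d$
\emph{bistochastic} matrices, those with non-negative entries and with all row
and column sums equal to one. Unitary matrices are a natural source of such
matrices. Cut a unitary matrix $U$ of size $ds$ into $d^2$ blocks $U_{ij}$ of
size $s\times s$, and form the matrix
$$\phi_{d,s}(U):=\big(\tfrac1s\|U_{ij}\|_F^2\big)_{i,j=1}^d,$$
where $\|X\|_F^2$ is the sum of the squared moduli of the entries of $X$. For
$s=1$ this produces the classical \emph{unistochastic} matrices. For arbitrary
$s$ it produces the set $\mathsf U_{d,s}$ of \emph{generalized unistochastic}
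matrices, which arose in the study of quantum channels \cite{SAPZ21} and was
investigated by Nechita, Ouyang and Szczepanek \cite{NOS23}. Their main result
\cite[Theorem 2.8]{NOS23} is the identity
\begin{equation}\label{eq:main}
\overline{\bigcup_{s\geq1}\mathsf U_{d,s}}=\mathsf B_d\qquad(d\geq2).
\end{equation}

The proof in \cite{NOS23} first establishes the inclusion
$\frac{s}{s+t}\mathsf U_{d,s}+\frac{t}{s+t}\mathsf U_{d,t}\subseteq\mathsf U_{d,s+t}$
and iterates it. It then invokes the Birkhoff--von Neumann theorem to write
$B\in\mathsf B_d$ as a mixture of permutation matrices. Finally, it replaces
the $d!$ weights by nearby rational numbers that still add up to one.

In this note we show that all three steps can be dropped. If $P$ is a
permutation matrix, then $\|P_{ij}\|_F^2$ is the number of ones in the block
$(i,j)$. So we write $\lfloor sB_{ij}\rfloor$ ones in that block, never using a
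row or a column twice, and complete the result to a permutation matrix in any
way. This is the whole construction; see Theorem~\ref{thm:main}.

Let us describe the closest earlier work. That permutation matrices suffice in
\eqref{eq:main} is implicit in the proof in \cite{NOS23}. In the language of
noisy classical operations, it was stated earlier by Gour, M\"uller,
Narasimhachar, Spekkens and Yunger Halpern \cite[Lemma 6]{GMN15}. Prescribing
the number of ones in each block is also an old idea. It underlies the
correspondence between contingency tables and double cosets of Young subgroups
(see \cite[Section 1.3]{JK81} and \cite{DS22}), and it serves to realize
stochastic matrices by thermal operations (see \cite{JWZ00} and
\cite[Section II.A]{Los19}). A continuous relative is Brown's approximation of
Markov operators by measure-preserving maps \cite{Bro66}.

To deduce \eqref{eq:main} from the correspondence with contingency tables, one
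needs a second argument, producing a non-negative integer matrix close to $sB$
whose row and column sums are \emph{exactly} $s$. Our observation is that this
step can be dropped too. Placing the ones only requires the sums to be
\emph{at most} $s$, which rounding down guarantees. The deficit is then made up
by pairing the unused rows with the unused columns.

Section~\ref{sec:density} contains the complete proof of \eqref{eq:main} and
relies on no outside result. Section~\ref{sec:exact} is not needed for that
proof. There we describe the union in \eqref{eq:main} before the closure is
taken; in particular, it contains every bistochastic matrix with strictly
positive entries.

\section{Density of generalized unistochastic matrices}\label{sec:density}

Throughout, $d\geq2$ and $s\geq1$ are integers and $[d]:=\{1,\dots,d\}$. The
unitary and orthogonal groups are denoted by $\mathcal U(n)$ and
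$\mathcal O(n)$. The $i$-th \emph{block row} of a matrix $U$ of size $ds$
consists of the $s$ rows passing through $U_{i1},\dots,U_{id}$, and
\emph{block columns} are defined in the same way.

\begin{definition}[\cite{SAPZ21,NOS23}]
The sets of \emph{generalized unistochastic} and \emph{generalized
orthostochastic} matrices are, respectively,
$$\mathsf U_{d,s}:=\phi_{d,s}(\mathcal U(ds))\qquad\text{and}\qquad
\mathsf O_{d,s}:=\phi_{d,s}(\mathcal O(ds)).$$
\end{definition}

A block row or block column of a unitary matrix consists of $s$ unit vectors,
so the squared moduli of its entries add up to $s$. This says that
\begin{equation}\label{eq:easy}
\mathsf U_{d,s}\subseteq\mathsf B_d.
\end{equation}
No further preparation is needed for the main theorem.

\begin{theorem}\label{thm:main}
Let $d\geq2$ and $s\geq1$. For every $B\in\mathsf B_d$ there is a permutation
matrix $P$ of size $ds$ such that $C:=\phi_{d,s}(P)\in\mathsf U_{d,s}$
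satisfies
$$|C_{ij}-B_{ij}|<\frac{d-1}{s}\qquad\text{for all }i,j\in[d].$$
Consequently, $\overline{\bigcup_{s\geq1}\mathsf U_{d,s}}=\mathsf B_d$.
\end{theorem}

\begin{proof}
Start from the zero matrix of size $ds$. For each $(i,j)$ in turn, write
$\lfloor sB_{ij}\rfloor$ ones in the block $(i,j)$, one at a time, each in a
row and a column that are still empty. This is always possible: the $i$-th
block row has $s$ rows and is to receive only
$\sum_j\lfloor sB_{ij}\rfloor\leq s$ ones in total, and likewise for the $j$-th
block column. Afterwards there are as many empty rows as empty columns. Pair
them off and write a one where each pair crosses.

The result is a permutation matrix $P$ with at least $\lfloor sB_{ij}\rfloor$
ones in the block $(i,j)$. Hence $B_{ij}-C_{ij}<1/s$ for all $i,j$. Since the
rows of both $B$ and $C$ sum to one, we also have
$$C_{ij}-B_{ij}=\sum_{k\neq j}(B_{ik}-C_{ik})<\frac{d-1}{s}.$$
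Letting $s\to\infty$ gives
$\mathsf B_d\subseteq\overline{\bigcup_s\mathsf U_{d,s}}$. The reverse
inclusion follows from \eqref{eq:easy}, as $\mathsf B_d$ is closed.
\end{proof}

\begin{example}
Take $d=2$, $s=3$ and
$B=\big[\begin{smallmatrix}0.6&0.4\\0.4&0.6\end{smallmatrix}\big]$. Each block
first receives a single one, shown in bold. Rows $3,6$ are then paired with
columns $3,6$:
$$P=\left[\begin{array}{ccc|ccc}
\mathbf 1&0&0&0&0&0\\
0&0&0&\mathbf 1&0&0\\
0&0&1&0&0&0\\ \hline
0&\mathbf 1&0&0&0&0\\
0&0&0&0&\mathbf 1&0\\
0&0&0&0&0&1
\end{array}\right]
\ \stackrel{\phi_{2,3}}{\longmapsto}\
\begin{bmatrix}2/3&1/3\\1/3&2/3\end{bmatrix}.$$
\end{example}

\begin{remark}
Since $P$ is real, the theorem holds with $\mathsf O_{d,s}$ in place of
$\mathsf U_{d,s}$. It also gives $\|C-B\|_F<d(d-1)/s$, whereas the estimate in
the proof of \cite[Theorem 2.8]{NOS23} amounts to $2(d!-1)\sqrt d/s$.
\end{remark}

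\section{Generalized unistochastic matrices without the closure}\label{sec:exact}

For $d\geq3$ the closure in \eqref{eq:main} cannot be removed, because certain
edges of $\mathsf B_d$ meet the sets $\mathsf U_{d,s}$ only in rational points
\cite[Proposition 3.13]{NOS23}. We now identify all the matrices that the
closure adds. The fractional parts discarded in Theorem~\ref{thm:main} can
often be restored by $2\times2$ rotations, and it turns out that when these do
not suffice for any $s$, neither do general unitary matrices.

We write $E_{ij}$ for the $d\times d$ matrix units, and
$\langle X,Y\rangle:=\sum_{i,j}X_{ij}Y_{ij}$ for real matrices $X,Y$.

\begin{definition}
A \emph{rectangle} of $B\in\mathsf B_d$ is a matrix
$$D=E_{ij}+E_{kl}-E_{il}-E_{kj},\qquad\text{where } i\neq k,\quad j\neq l,
\quad B_{ij}B_{kl}B_{il}B_{kj}>0.$$
A $d\times d$ matrix $\theta$ is \emph{$B$-balanced} if its entries are
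integers and $\langle\theta,D\rangle=0$ for every rectangle $D$ of $B$.
\end{definition}

We begin with the construction. It uses direct sums, as does
\cite[Proposition 2.6]{NOS23}. Handling integer parts by ones and fractional
parts by $2\times2$ blocks is reminiscent of the spectral tetris method for
frames \cite{CFM11}.

\begin{proposition}\label{prop:rotations}
Let $B\in\mathsf B_d$ have smallest positive entry $\beta$, and let
$D_1,\dots,D_r$ be rectangles of $B$, where $r\geq0$. Suppose that
$s\geq r/\beta$ and that $sB-\sum_a t_aD_a$ is an integer matrix for some real
$t_1,\dots,t_r$. Then $B\in\mathsf O_{d,s}$.
\end{proposition}

\begin{proof}
Replacing each $t_a$ by its fractional part, we may assume $0\leq t_a<1$. For
$D_a=E_{ij}+E_{kl}-E_{il}-E_{kj}$, put
$$W_a:=t_a(E_{ij}+E_{kl})+(1-t_a)(E_{il}+E_{kj}),\qquad
G_a:=\begin{bmatrix}\sqrt{t_a}&-\sqrt{1-t_a}\\ \sqrt{1-t_a}&\sqrt{t_a}\end{bmatrix},$$
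and label the rows of $G_a$ by $i,k$ and its columns by $j,l$. Since
$W_a-t_aD_a$ is an integer matrix, so is $N:=sB-\sum_aW_a$. The entries of $N$
vanish where those of $B$ do, and elsewhere they are at least $s\beta-r\geq0$.

Let $Q$ be the direct sum of $G_1,\dots,G_r$ and, for every $(i,j)$, of
$N_{ij}$ copies of the $1\times1$ identity matrix with row label $i$ and column
label $j$. Then $Q$ is orthogonal. The squares of its entries with row label
$i$ and column label $j$ add up to $(N+\sum_aW_a)_{ij}=sB_{ij}$. As the rows of
$Q$ are unit vectors, exactly $\sum_jsB_{ij}=s$ of them carry the label $i$,
and the same holds for columns. Sorting the rows and the columns by their
labels gives a matrix in $\mathcal O(ds)$ whose image under $\phi_{d,s}$ is
$B$.
\end{proof}

The matching obstruction is a version of the integrality of Kitaev's flow of a
unitary matrix \cite[Appendix C.1]{Kit06}, also known as the index of a quantum
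walk \cite{GNVW12}. The use of the winding number of a determinant is borrowed
from that theory.

\begin{proposition}\label{prop:winding}
If $B\in\mathsf U_{d,s}$ and $\theta$ is $B$-balanced, then
$s\langle\theta,B\rangle$ is an integer.
\end{proposition}

\begin{proof}
Write $B=\phi_{d,s}(U)$ with $U$ unitary. For $t\in\mathbb R$, let $U(t)$ be
the matrix with blocks $e^{\mathrm it\theta_{ij}}U_{ij}$. The block $(i,k)$ of
$U(t)U(t)^*$ is
$$\sum_je^{\mathrm it(\theta_{ij}-\theta_{kj})}\,U_{ij}U_{kj}^*.$$
For $i=k$ this equals $I_s$. For $i\neq k$, only the indices $j$ with
$B_{ij}B_{kj}>0$ contribute, and $\theta_{ij}-\theta_{kj}$ is the same for all
of them because $\theta$ is $B$-balanced. The sum is therefore a multiple of
$\sum_jU_{ij}U_{kj}^*=0$. Thus $U(t)$ is unitary, and Jacobi's formula for the
derivative of $f(t):=\det U(t)$ gives
$$\frac{f'(t)}{f(t)}=\Tr\big(U(t)^*U'(t)\big)
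=\mathrm i\sum_{i,j}\theta_{ij}\|U_{ij}\|_F^2=\mathrm is\langle\theta,B\rangle.$$
So $f(t)=f(0)e^{\mathrm its\langle\theta,B\rangle}$, and the claim follows from
$U(2\pi)=U(0)$.
\end{proof}

Together, the two propositions describe the union.

\begin{theorem}\label{thm:exact}
For $d\geq2$ and $B\in\mathsf B_d$, each of the following statements implies
the other two.
\begin{enumerate}
\item[(i)] $B\in\mathsf O_{d,s}$ for some $s\geq1$.
\item[(ii)] $B\in\mathsf U_{d,s}$ for some $s\geq1$.
\item[(iii)] $\langle\theta,B\rangle$ is rational for every $B$-balanced
matrix $\theta$.
\end{enumerate}
\end{theorem}

\begin{proof}
The implication (i)$\Rightarrow$(ii) is immediate, and (ii)$\Rightarrow$(iii)
follows from Proposition~\ref{prop:winding}. Assume (iii), and let $V$ be the
real span of all the rectangles $D_1,\dots,D_r$ of $B$. The space $V^\perp$ is
defined by equations with integer coefficients, so it has a basis
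$\theta_1,\dots,\theta_m$ of integer matrices, and these are $B$-balanced. By
(iii), the linear system
$$\langle\theta_b,X\rangle=\langle\theta_b,B\rangle\qquad(b=1,\dots,m)$$
has rational coefficients and right-hand sides. It has the real solution $B$,
hence also a rational solution $R$, and $B-R\in(V^\perp)^\perp=V$.
Proposition~\ref{prop:rotations} now applies to every sufficiently large $s$
for which $sR$ is an integer matrix. This proves (i).
\end{proof}

\begin{corollary}
If all the entries of $B\in\mathsf B_d$ are at least $\beta>0$, then
$B\in\mathsf O_{d,s}\subseteq\mathsf U_{d,s}$ for every
$s\geq(d-1)^2/\beta$.
\end{corollary}

\begin{proof}
We have
$$B-I_d=\sum_{i,j<d}(B-I_d)_{ij}\,(E_{ij}+E_{dd}-E_{id}-E_{dj}),$$
since both sides have zero row and column sums and agree outside the last row
and column. Multiply by $s$ and apply Proposition~\ref{prop:rotations} with
$r=(d-1)^2$.
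\end{proof}

\begin{example}
For $\lambda\in[0,1]$, the matrix
$$B=\begin{bmatrix}1-\lambda&\lambda&0\\0&1-\lambda&\lambda\\
\lambda&0&1-\lambda\end{bmatrix}$$
has no rectangles, so $E_{12}$ is $B$-balanced. By
Propositions~\ref{prop:rotations} and~\ref{prop:winding}, we have
$B\in\mathsf U_{3,s}$ exactly when $s\lambda$ is an integer, in agreement with
\cite[Proposition 3.13]{NOS23}.
\end{example}

\end{document}
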